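# Cross-validation in kernel regression with collinear regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many perfectly collinear regressors are kept when the bandwidths of a product kernel are chosen by least squares cross-validation. If the collinearity is pairwise, the quartic kernel removes every redundant regressor with probability tending to one. The Epanechnikov kernel is a critical case. With at most three underlying factors it keeps one, two or all of a group of three or more proportional regressors. The limit probabilities are 1/2, about 0.24 and about 0.26, whatever the regression function and the size of the group, and the bandwidths of the surviving copies tend to zero. We also obtain the probability of removal for more than three factors. For every other pattern of collinearity there are models in which cross-validation keeps redundant regressors and thereby reduces the asymptotic risk by an arbitrarily large factor.

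## 1 Introduction

Consider the regression model

$$Y=m(Z)+u,\qquad E(u|Z)=0,\qquad X^j=b_j^TZ,\quad j=1,\dots,q, \tag{1}$$

where $Z\in R^d$, $d<q$, and the nonzero loadings $b_j$ span $R^d$. The researcher observes $Y$ and $X=(X^1,\dots,X^q)$, whose distribution is singular. She computes the Nadaraya-Watson (NW) estimator with a product kernel and selects the $q$ bandwidths by cross-validation. An infinite bandwidth removes a regressor.

Kankanala, Schafgans and Zinde-Walsh (2023) develop limit theory for kernel regression under singular distributions. In their Section 4.4 they report from simulations that cross-validation tends to give a very large bandwidth to a perfectly collinear regressor. They view this as an extension of the removal of irrelevant regressors in Hall, Li and Racine (2007).

The mechanism cannot be the same, however. An independent irrelevant regressor raises the order of the variance if its bandwidth shrinks, whereas a duplicate does not. We therefore ask how many of the collinear regressors cross-validation keeps, and what decides the number. Items A and B below describe earlier work, and C-E give our answer.

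**A** Härdle and Marron (1985) prove first order optimality of cross-validation when the regressors have a density. Härdle, Hall and Marron (1988) obtain the fluctuations of the selected bandwidth, and Racine and Li (2004) find that their order changes at dimension four. Schafgans and Zinde-Walsh (2026) carry properties of cross-validation over to some dimension-reducing singular distributions. We know of no earlier limit law for the number of collinear regressors kept.

**B** Hall, Li and Racine (2007) show that the bandwidths of continuous regressors diverge if these are independent of the response and of the relevant regressors. With only discrete regressors, Ouyang, Li and Racine (2009) find that irrelevant ones are removed with a probability that need not tend to one.

**C** A duplicate changes only the shape of the kernel. We show that it makes the Epanechnikov, quartic and triweight kernels less efficient. For the last two, all duplicates receive exactly infinite bandwidths with probability approaching one (w.p.a.1).

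**D** The Epanechnikov kernel has the optimal shape, so the loss from a duplicate is of second order and competes with the noise in the criterion. For $d\le3$ the duplicates of a regressor are all removed with limit probability 1/2. Otherwise either exactly one duplicate survives, or all of them do. We also find the probability of removal for $d\ge4$.

**E** Pairwise collinearity is the only pattern under which redundant regressors are always useless to first order. For any other pattern there are models in which cross-validation keeps them and outperforms every linearly independent subset of the regressors.

Section 2 gives the framework, Section 3 states the results and Section 4 concludes. Appendix A contains the expansions of the criterion that we use. All proofs are in Appendices B and C.

## 2 The set-up

### 2.1 The kernel

We use the product kernel built from

$$k(t)=(1-t^2)_+^{\gamma},\qquad \gamma\in\{1,2,3,\dots\}.$$

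The values $\gamma=1,2,3$ give the Epanechnikov, quartic and triweight kernels. The bandwidth vector is $h\in(0,\infty]^q$. Regressor $j$ is *kept* if $h^j<\infty$.

### 2.2 The conditioning probability measures

In terms of $Z$, the small cube around a point is the window
$$A_h=\{v\in R^d:|b_j^Tv|\le h^j,\ j=1,\dots,q\}.$$
When $A_h$ is bounded, let $\kappa_h$ be the probability density on $R^d$ proportional to $\prod_jk(b_j^Tv/h^j)$.

**Definition 1** *The collinearity is pairwise if the loadings lie on $d$ lines through the origin.*

In that case, after a linear change of $Z$ and a change of units, $X$ consists of $q_a\ge1$ copies of $Z^a$, for $a=1,\dots,d$. Order the bandwidths of group $a$ as $h_{a,1}\le\dots\le h_{a,q_a}$, and put $\lambda_{a,j}=(h_{a,1}/h_{a,j})^2\in[0,1]$ for $j\ge2$. Then $\kappa_h$ is a product of $d$ univariate densities. With $t=v^a/h_{a,1}$, the $a$th is proportional to

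$$k(t)\prod_{j\ge2}(1-\lambda_{a,j}t^2)^\gamma=k(t)\left(1-e_{a,1}t^2+e_{a,2}t^4-\cdots\right)^\gamma, \tag{2}$$

where $e_{a,r}$ is the $r$th elementary symmetric polynomial of the $\lambda_{a,j}$. All duplicates in the group are removed exactly when $e_{a,1}=\sum_{j\ge 2}\lambda_{a,j}$ is zero.

### 2.3 The NW estimator and cross-validation

For a weight function $w$, write $w_i=w(Z_i)$ and

$$CV(\kappa)=\frac1n\sum_{i=1}^nw_i\left(Y_i-\frac{\sum_{l\ne i}\kappa(Z_l-Z_i)Y_l}{\sum_{l\ne i}\kappa(Z_l-Z_i)}\right)^2. \tag{3}$$

Thus $CV(\kappa_h)$ is the usual leave-one-out criterion for the NW estimator based on $X$. Fix $0<\delta<1/(d+4)$, write $|A|$ for volume, and let $\hat h$ be any measurable minimizer of $CV(\kappa_h)$ over

$$H_n=\{h:\ \operatorname{diam}A_h\le n^{-\delta},\ |A_h|\ge n^{\delta-1}\}.$$

Only the window is restricted, so the bandwidth of a duplicate may be as large as we please. A linear change of $Z$ alters the two bounds by constant factors, which affects none of the arguments.

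### 2.4 Assumptions

**Assumption 1** *(a) The sample is i.i.d. (b) The weight $w\ge0$ is Lipschitz, compactly supported and not identically zero. (c) On a neighbourhood of its support $Z$ has a density $f>0$, and $\sigma^2(z)=E(u^2|Z=z)>0$. On that neighbourhood $m,f,\sigma^2$ are five times continuously differentiable and every conditional moment of $u$ is bounded.*

For a symmetric matrix $\Omega$ define

$$B=\frac{\nabla^2(mf)-m\nabla^2f}{2f},\qquad \mathcal B(\Omega)=\int\{\operatorname{tr}(\Omega B)\}^2wf,\qquad \mathcal V=\int w\sigma^2,\qquad \mathcal W=\int w^2\sigma^4 .$$

**Assumption 2** *$\mathcal B(\Omega)>0$ for every nonzero positive semidefinite $\Omega$.*

This is the usual requirement that the leading bias does not vanish. Both assumptions are maintained throughout.

## 3 Limit behavior of the cross-validated bandwidths

With $\mu(\kappa)=\int vv^T\kappa(v)dv$, the leading term of the integrated risk is

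$$M_n(\kappa)=\mathcal B(\mu(\kappa))+\frac{\mathcal V}{n}\int\kappa^2 .$$

We start from a version of the Härdle-Marron theorem.

**Proposition 1** *W.p.a.1 a minimizer $\hat h$ exists and $M_n(\kappa_{\hat h})\le(1+n^{-\delta/3})\min_{h\in H_n}M_n(\kappa_h)$.*

### 3.1 Pairwise collinearity

Let $K$ be the density proportional to (2), with coefficient vector $e$. Put $\Psi(e)=(\int t^2K)^{1/2}\int K^2$, which is unchanged by rescaling $K$. If $s_a$ is the variance of the $a$th factor of $\kappa_h$, then

$$M_n(\kappa_h)=\mathcal B(\operatorname{diag}(s_1,\dots,s_d))+\frac{\mathcal V}{n}\prod_{a=1}^ds_a^{-1/2}\Psi(e_a). \tag{4}$$

Below, $P_r$ is the Legendre polynomial of degree $r$ on $[-1,1]$, extended by zero. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$.

**Lemma 1** *(a) $\Psi(e)>\Psi(0)$ if $e$ arises from a nonzero vector $\lambda$ with entries in $[0,1]$.*

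*(b) $\Psi$ is smooth near zero and*
$$\frac{\partial\log\Psi}{\partial e_1}(0)=\frac{6\gamma(\gamma-1)}{(2\gamma+3)(2\gamma+5)(4\gamma+3)}.$$

*(c) If $\gamma=1$, then*
$$\log\Psi(e)=\log\Psi(0)+\tfrac53\Big\|\sum_re_r\eta_r\Big\|^2+O(|e|^3).$$
*Here the $\eta_r$ are even polynomials on $[-1,1]$, $\eta_1=\frac6{35}P_4$, and $\eta_2+\frac4{77}P_6$ is a multiple of $P_4$.*

Put $\tau=n^{-1/(d+4)}$. At $e=0$, the function (4) has a positive definite Hessian in $s$ and diverges at the boundary of the orthant and at infinity. It therefore has a unique minimizer. Denote the corresponding bandwidths by $h_a^*$, each a constant multiple of $\tau$, and the kernel by $\kappa_0$. Write
$$\pi_n=\prod_ah_a^*,\qquad V_n=n^{-1}\mathcal V\int\kappa_0^2,$$
so that $V_n$ is a constant multiple of $\tau^4$. Let $N_a$ be the number of regressors in group $a$ that $\hat h$ keeps.

**Theorem 1** *Suppose that the collinearity is pairwise.*

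*(a) For every $\gamma$ and $a$, $\hat h_{a,1}/h_a^*\to_p1$ and $\hat h_{a,j}/\hat h_{a,1}\to_p\infty$ for $j\ge2$.*

*(b) If $\gamma\ge2$, then $\Pr(N_1=\dots=N_d=1)\to1$.*

### 3.2 The Epanechnikov kernel

For $\gamma=1$ the derivative in Lemma 1(b) vanishes. Fix a group $a$ with $q_a\ge2$. Two small quantities now decide the outcome. The first is the noise level

$$\varepsilon_n=(5/3)^{d-1}(2\mathcal W\pi_n)^{1/2}/\mathcal V,$$

a constant multiple of $\tau^{d/2}$. The second is the drift

$$\Delta_a=\frac{2(h_a^*)^4}{1575\,V_n}\int\operatorname{tr}(\mu(\kappa_0)B)\{\partial_a^4(mf)-m\,\partial_a^4f\}\,w-\frac{4(h_a^*)^2}{105\,\mathcal V}\int\left\{\frac{\partial_a^2(\sigma^2f)}{2f}+(\partial_am)^2\right\}w,$$

a constant multiple of $\tau^2$. With $K_0(t)=\frac34(1-t^2)_+$, define for $r,r'\in\{4,6\}$

$$\phi_r(t)=P_r(t^a)\prod_{a'\ne a}K_0(t^{a'})-(K_0*P_r)(t^a)\prod_{a'\ne a}(K_0*K_0)(t^{a'}),\qquad \Sigma_{rr'}=\langle\phi_r,\phi_{r'}\rangle .$$

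The matrix $\Sigma$ depends only on $d$.

**Theorem 2** *Suppose that the collinearity is pairwise, $\gamma=1$ and $q_a\ge2$. There are random variables $(\xi_{4,n},\xi_{6,n})\to_dN(0,\Sigma)$ such that*

$$\sum_{j\ge2}\left(\frac{\hat h_{a,1}}{\hat h_{a,j}}\right)^2=\frac{105}{4}\,(\varepsilon_n\xi_{4,n}-\Delta_a)_++o_p(\varepsilon_n+\tau^2). \tag{5}$$

*Moreover, with $\Phi$ the standard normal distribution function,*

$$\lim_{n\to\infty}\Pr(N_a=1)=\begin{cases}1/2,& d\le3,\\ \Phi\big(\Delta_a/(\varepsilon_n\Sigma_{44}^{1/2})\big),& d=4,\\ 1,& d\ge5,\ \Delta_a>0,\\ 0,& d\ge5,\ \Delta_a<0.\end{cases}$$

*For $d=4$ the argument of $\Phi$ does not depend on $n$.*

Equation (5) determines only a sum over the duplicates. The next theorem shows how that sum is divided.

**Theorem 3** *Under the conditions of Theorem 2 let $d\le3$ and $q_a\ge3$. Then*

$$\Pr(N_a=1)\to\tfrac12,\qquad\Pr(N_a=2)\to p_d,\qquad\Pr\big(N_a=q_a,\ \hat h_{a,2}=\dots=\hat h_{a,q_a}\big)\to\tfrac12-p_d,$$

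*where*
$$p_d=\frac14+\frac1{2\pi}\arcsin\frac{\Sigma_{46}}{(\Sigma_{44}\Sigma_{66})^{1/2}}.$$
*To four decimals, $p_1=0.2437$, $p_2=0.2448$ and $p_3=0.2457$. In particular $\Pr(2<N_a<q_a)\to0$.*

**Remarks.** 1. The limits in Theorem 3 do not depend on $m$, $f$, $w$, the error distribution or $q_a$. Given ten copies of one regressor, cross-validation keeps one, two or ten of them w.p.a.1.

2. A surviving duplicate is not smoothed out in the sense of Hall, Li and Racine (2007). By (5), for $d\le3$ its bandwidth has exact order $\tau^{1-d/4}$ and tends to zero. For $d=1$ this order is $n^{-3/20}$, against $n^{-1/5}$ for the leading copy.

3. Both signs of $\Delta_a$ occur. With $f$ and $\sigma^2$ constant, $m(z)=|z|^2$ gives $\Delta_a<0$. For $m(z)=c\sum_{a'}\exp(z^{a'})$, the first term of $\Delta_a/(h_a^*)^2$ is positive and free of $c$, while the second is proportional to $c^2$. So $\Delta_a>0$ for small $c\neq0$.

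4. The positive part in (5) is the boundary effect familiar from Chernoff (1954). Convergence should be expected to be slow: for $d=1$ the right side is about $12.6\,\varepsilon_n$ times the positive part of a standard normal variable, and $\varepsilon_n$ has order $n^{-1/10}$.

5. For the uniform and Gaussian kernels the number kept is not identified. The criterion then depends on a group only through $\min_jh_{a,j}$ or $\sum_jh_{a,j}^{-2}$, respectively.

### 3.3 General collinearity

A relation such as $X^3=X^1+X^2$ behaves differently, because the extra regressor can tilt the window.

**Theorem 4** *Suppose that the collinearity is not pairwise. Fix $\gamma$ and $w$, and let $f$ and $\sigma^2$ be constant near the support of $w$. For every $C>1$ there is a real-analytic $m$ satisfying Assumption 2 such that w.p.a.1*

$$M_n(\kappa_{\hat h})\le C^{-1}\inf\{M_n(\kappa_h):h\in H_n\text{ keeps exactly }d\text{ regressors}\}.$$

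*In particular, $\hat h$ keeps more than $d$ regressors w.p.a.1.*

The gain has the same source as the advantage of full over diagonal bandwidth matrices found by Wand and Jones (1993).

## 4 Conclusions

Cross-validation removes duplicated regressors because they spoil the shape of the kernel. For the quartic kernel this cost is of first order, and removal is consistent. For the Epanechnikov kernel it is of second order, and with at most four factors the number kept remains random in the limit. Other linear relations among the regressors can improve the estimator, and cross-validation then uses them. The results are asymptotic, and they do not cover nonlinear relations among the regressors or the local linear estimator.

## A The general technical results

Following Erdős, Knowles and Yau (2013), write $\zeta=O_\prec(r)$ if, for all $c,D>0$, we have $\Pr(|\zeta|>n^cr)\le n^{-D}$ for large $n$, uniformly in the parameters. Such bounds are preserved by products and by maxima over polynomially many terms.

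Let $A$ be a symmetric convex body with $g=\operatorname{diam}A\le n^{-\delta}$ and $|A|\ge n^{\delta-1}$. Put
$$\rho=g^2+(n|A|)^{-1/2}.$$
For a fixed constant $C_0$, let $\mathcal K(A)$ be the set of even, measurable, complex-valued $\kappa$ with $\int\kappa=1$ and $|\kappa|\le C_01_A/|A|$. Complex values will let us differentiate remainders by Cauchy's estimate. All formulas are extended to them without conjugation.

With $\partial_v=v^T\nabla$, define the following functions of $z$:

$$\beta_r=\frac1{r!f}\int\kappa(v)\{\partial_v^r(mf)-m\,\partial_v^rf\}dv,\qquad\theta_2=\frac1{2f}\int\kappa(v)\,\partial_v^2f\,dv,$$

$$\nu_0=\frac{\sigma^2}f\int\kappa^2,\qquad\nu_2=\frac1{f^2}\int\kappa(v)^2\left\{\tfrac12\partial_v^2(\sigma^2f)+(\partial_vm)^2f\right\}dv .$$

Then $M_n=\int(\beta_2^2+\nu_0/n)wf$. The next deterministic term is

$$L_n(\kappa)=\int\left\{2\beta_2\beta_4+\nu_2/n-2\theta_2(\beta_2^2+\nu_0/n)\right\}wf=O(g^2\rho^2).$$

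Finally, with $\omega_i=w(Z_i)/f(Z_i)$, put

$$U_n(\phi)=n^{-2}\sum_{i\ne l}\omega_iu_iu_l\,\phi(Z_l-Z_i).$$

**Lemma A.1** *(a) If $|\phi|\le C1_{2A}/|A|$, then $U_n(\phi)=O_\prec\big(n^{-1}(\|\phi\|^2+\rho/|A|)^{1/2}\big)$.*

*(b) For $\kappa\in\mathcal K(A)$,*

$$CV(\kappa)=n^{-1}\sum_iw_iu_i^2+M_n(\kappa)+L_n(\kappa)+U_n(\kappa*\kappa-2\kappa)+R_n(\kappa),$$

*where*
$$R_n(\kappa)=O_\prec\big(\rho^2(g^3+\rho^2)+n^{-1/2}\rho(g+\rho)\big).$$

In the pairwise case we use the coordinates $\vartheta=(s/\tau^2,e)$, treating the $e_{a,r}$ in (2) as free variables near zero. Let $\vartheta_0$ correspond to $\kappa_0$. Write $\partial_{a,r}$ for the derivative in $e_{a,r}$ *at fixed variances*, and put $\dot\kappa_{a,r}=\partial_{a,r}\kappa_\vartheta$ at $\vartheta_0$.

The criterion is continuous, but it may have kinks where some $h_{a,1}$ equals some $|Z_i^a-Z_l^a|$. Only observations in a fixed compact neighbourhood of the support of $w$ matter here. These values cut the parameter set into cells, and on each closed cell $CV$ agrees with a smooth function.

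**Lemma A.2** *Fix $c>0$. Uniformly over $|\vartheta-\vartheta_0|\le n^{-c}$ and over the closed cells containing $\vartheta$,*

$$\partial_{a,r}CV=V_n(1+o(1))\frac{\partial\log\Psi}{\partial e_r}(e_a)+\partial_{a,r}L_n(\kappa_0)-2U_n(\dot\kappa_{a,r}-\kappa_0*\dot\kappa_{a,r})+o_p(\tau^6+\tau^{4+d/2}).$$

*Also $\partial_{a,r}L_n(\kappa_0)=O(\tau^6)$.*

For a function $\phi$ on $R^d$ write $\phi^{(n)}(v)=\pi_n^{-1}\phi(v^1/h_1^*,\dots,v^d/h_d^*)$.

**Lemma A.3** *For finitely many real, even, bounded, compactly supported functions $\phi$, the variables*
$$\mathbb G_n(\phi)=n\{\pi_n/(2\mathcal W)\}^{1/2}U_n(\phi^{(n)})$$
*converge jointly to centered normal variables with covariances $\langle\phi,\phi'\rangle$.*

## B Proofs of general technical results

We use three standard moment inequalities. All points $z$ and all observations that appear lie near the support of $w$.

**(i)** Let $|\phi|\le C1_{2A}/|A|$, and let $\zeta_l$ be a function of the $l$th observation with bounded conditional moments given $Z_l$. By Rosenthal's inequality (Hall and Heyde, 1980), $n^{-1}\sum_l\phi(Z_l-z)\zeta_l$ differs from its mean by $O_\prec(\rho)$. In particular, $z+2A$ contains $O_\prec(n|A|)$ observations. We also apply this conditionally on one or two observations that are left out of the sum.

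**(ii)** Given the $Z$'s, consider a linear form in the errors, or a quadratic form with zero diagonal. For $p\ge2$ its $L^p$ norm is at most $C_p$ times the Euclidean norm of its coefficients (Whittle, 1960).

**(iii)** Let $F$ be symmetric in the observations, and let $F'$ not depend on the first one. Then $\|F-EF\|_p\le C_p\sqrt n\,\|F-F'\|_p$ for $p\ge2$. This follows from Burkholder's inequality (Hall and Heyde, 1980), since each martingale difference of $F$ has norm at most $2\|F-F'\|_p$.

**Proof of Lemma A.1.** (a) By (i), $n^{-1}\sum_{l\ne i}|\phi(Z_l-Z_i)|^2=O_\prec(\|\phi\|^2+\rho/|A|)$. Now apply (ii).

(b) Write $\kappa_{il}=\kappa(Z_l-Z_i)$, $f_i=f(Z_i)$, $m_i=m(Z_i)$ and

$$S_i=\frac1{nf_i}\sum_{l\ne i}\kappa_{il}(Y_l-m_i),\qquad T_i=\frac1{nf_i}\sum_{l\ne i}\kappa_{il}-1,\qquad\bar u_i(\phi)=\frac1n\sum_{l\ne i}\phi(Z_l-Z_i)u_l .$$

The leave-one-out estimate is $m_i+S_i/(1+T_i)$. Since $\kappa$ is even, (i) and Taylor's formula give

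$$S_i,\ T_i=O_\prec(\rho),\qquad S_i=\beta_2(Z_i)+\bar u_i(\kappa)/f_i+O_\prec(g\rho). \tag{B.1}$$

*Step 1: the denominator.* Let
$$G=n^{-1}\sum_iw_i\{S_i^2(1-2T_i)-2u_iS_i\}.$$
Then
$$CV-n^{-1}\sum_iw_iu_i^2=G+\frac2n\sum_iw_iu_iS_i\frac{T_i}{1+T_i}+O_\prec(\rho^4).$$
Given the $Z$'s, the middle term is a linear form in the errors plus a quadratic form with zero diagonal. Their coefficient norms are $O_\prec(n^{-1/2}\rho^2)$ and $O_\prec(n^{-1}|A|^{-1/2}\rho)$. By (ii) the term is $O_\prec(n^{-1/2}\rho^2)$.

*Step 2: the mean of $G$.* Condition on $Z_i$. Then $E(u_iS_i)=0$, and Taylor's formula gives

$$ES_i=\beta_2+\beta_4+O(g^5+g^2/n),\qquad ET_i=\theta_2+O(g^3+1/n),$$

$$E(S_i-ES_i)^2=(\nu_0+\nu_2)/n+O(\rho^2(g^3+\rho^2)).$$

The covariance of $S_i$ and $T_i$ is $O(g/(n|A|))$, and their third central moments are $O((n|A|)^{-2})$. Hence
$$E(S_i^2T_i)=ES_i^2\,ET_i+O(\rho^2(g^3+\rho^2)).$$
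Integrating against $wf$ yields $EG=M_n+L_n+O(\rho^2(g^3+\rho^2))$.

*Step 3: the fluctuation of $G$.* Put $U=U_n(\kappa*\kappa-2\kappa)$, which has mean zero. Obtain $G'$ and $U'$ by deleting all terms that involve the first observation.

For $i\ne1$ the deletion reduces $S_i$ by $\chi_i=\kappa_{i1}(Y_1-m_i)/(nf_i)$ and reduces $T_i$ by $\kappa_{i1}/(nf_i)$. Each change is $O_\prec(\rho^2)$, and the absolute changes sum to $O_\prec(1)$. Let $\approx$ denote equality up to $O_\prec(\rho(g+\rho))$. Then

$$n(G-G')\approx-2w_1u_1S_1-2\sum_{i\ne1}w_iu_i\chi_i+2\sum_{i\ne1}w_iS_i\chi_i .$$

Where $\kappa_{i1}\ne0$ we have $Y_1-m_i=u_1+O(g)$ and $\omega_i=\omega_1+O(g)$. So (B.1), (i) and (ii) give

$$w_1u_1S_1\approx u_1\{w_1\beta_2(Z_1)+\omega_1\bar u_1(\kappa)\},\qquad\sum_{i\ne1}w_iu_i\chi_i\approx u_1\omega_1\bar u_1(\kappa),$$

$$\sum_{i\ne1}w_iS_i\chi_i\approx u_1\Big\{w_1\beta_2(Z_1)+\frac1n\sum_lu_l\Big[\frac1n\sum_{i\ne1,l}\frac{\omega_i}{f_i}\kappa_{i1}\kappa_{il}\Big]\Big\}.$$

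In the last line the term $l=1$ is $O_\prec(\rho^2)$. For $l\ne1$ the square bracket vanishes unless $Z_l-Z_1\in2A$. By (i) it equals
$$\omega_1(\kappa*\kappa)(Z_l-Z_1)+O_\prec((g+\rho)/|A|).$$
By (ii), the average over $l$ is therefore $\approx\omega_1\bar u_1(\kappa*\kappa)$. The terms in $\beta_2$ cancel, and we obtain

$$n(G-G')\approx2u_1\omega_1\bar u_1(\kappa*\kappa-2\kappa)\approx n(U-U').$$

Every $L^p$ norm of $G,G',U,U'$ is bounded by a power of $n$. The bound on the difference thus also holds in every $L^p$, up to a factor $n^c$ with $c>0$ arbitrary. Applying (iii) to $F=G-U$ gives
$$G-EG-U=O_\prec(n^{-1/2}\rho(g+\rho)).$$
The three steps prove (b). ■

We shall pass from fixed kernels to families of kernels by nets. Suppose that $|u_i|\le n$ for the relevant observations. Then, among kernels for which all relevant $|T_i|\le1/2$, every term in Lemma A.1(b) is Lipschitz in the supremum norm of $\kappa$, with a constant bounded by a power of $n$. The $T_i$ themselves have such a Lipschitz bound without restriction. A net of mesh $n^{-D}$, with $D$ large, therefore suffices for Lipschitz families with finitely many parameters.

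**Proof of Lemma A.2.** Take $A=\prod_a[-2h_a^*,2h_a^*]$. Then $\rho$ has order $\tau^2$, and the remainder in Lemma A.1(b) is $O_\prec(\tau^7+\tau^{5+d/2})$.

First fix $\vartheta$ with $|\vartheta-\vartheta_0|\le2n^{-c}$. Almost surely it is interior to a cell. The function $\dot\kappa=\partial_{a,r}\kappa_\vartheta$ is even, integrates to zero and is bounded by $C1_A/|A|$. Hence $\kappa_\vartheta+x\dot\kappa\in\mathcal K(A)$ for complex $|x|\le1$, if $C_0$ is large enough.

Each $T_i$ is affine in $x$. So, outside an event of probability smaller than any power of $1/n$, the function $R_n(\kappa_\vartheta+x\dot\kappa)$ is holomorphic on the closed disc. Its derivative at zero is $\partial_{a,r}R_n(\kappa_\vartheta)$. Cauchy's estimate and a net on the unit circle give
$$\partial_{a,r}R_n(\kappa_\vartheta)=O_\prec(\tau^7+\tau^{5+d/2}).$$

The other three terms are differentiated directly.

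- The derivative of $M_n$ follows from (4).
- $L_n(\kappa_\vartheta)$ is $\tau^6$ times a smooth function of $\vartheta$ that does not depend on $n$. Its derivative is thus $O(\tau^6)$ and differs by $o(\tau^6)$ from the derivative at $\vartheta_0$.
- The derivative of the $U_n$ term is $-2U_n(\dot\kappa-\kappa_\vartheta*\dot\kappa)$. Replacing $\vartheta$ by $\vartheta_0$ changes its argument by a function of squared norm $O(n^{-c}/|A|)$, since the edges of the support move by a fraction $O(n^{-c})$. By Lemma A.1(a) the effect is $O_\prec(\tau^{4+d/2}(n^{-c/2}+\tau))$.

The expansion therefore holds simultaneously on any deterministic grid of mesh $n^{-D}$ in the variables $(h_{a,1},e_{a,r})$.

Finally, w.p.a.1 the cut points $|Z_i^a-Z_l^a|$ for each $a$ are at least $n^{-5}$ apart. Indeed, there are $O(n^4)$ pairs of cut points, and the density is bounded. For large $D$, each point of a closed cell is then within $O(n^{-D})$ of a grid point in the interior of that same cell. Within a cell, $\partial_{a,r}CV$ is Lipschitz with a constant bounded by a power of $n$. This extends the expansion to every point. ■

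**Proof of Lemma A.3.** By linearity it suffices to treat one $\phi$ with $\|\phi\|>0$. Write $O_i=(Z_i,u_i)$. We have $U_n(\phi^{(n)})=n^{-2}\pi_n^{-1}\sum_{i<l}J(O_i,O_l)$, where
$$J(O_1,O_2)=(\omega_1+\omega_2)u_1u_2\,\pi_n\phi^{(n)}(Z_2-Z_1)$$
is symmetric and has conditional mean zero given $O_1$.

Let $\Gamma(x,y)=E\{J(O_1,x)J(O_1,y)\}$. Hall (1984, Theorem 1) shows that $\sum_{i<l}J$ is asymptotically normal with variance $n^2EJ^2/2$, provided that
$$\{E\Gamma(O_1,O_2)^2+n^{-1}EJ^4\}/(EJ^2)^2\to0.$$
Here $EJ^2\sim4\mathcal W\|\phi\|^2\pi_n$, $EJ^4=O(\pi_n)$ and $E\Gamma^2=O(\pi_n^3)$. The ratio is $O(\pi_n+(n\pi_n)^{-1})$, which tends to zero. ■

## C Proofs of lemmas and theorems

**Proof of Proposition 1.** The product $\prod_jk(b_j^Tv/h^j)$ is at most $1_{A_h}$ and is at least $k(1/2)^q$ on $A_h/2$. So $\kappa_h\in\mathcal K(A_h)$.

Choose $v_0\in A_h$ with $|v_0|=g/2$. The set $\frac38v_0+\frac18A_h$ lies in $A_h/2$, has volume $8^{-d}|A_h|$ and is at distance at least $g/8$ from the origin. Thus $\operatorname{tr}\mu(\kappa_h)\ge cg^2$. Together with Assumption 2 and $\int\kappa_h^2\ge1/|A_h|$, this gives $M_n(\kappa_h)\ge c\rho^2$.

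Lemma A.1 now yields
$$CV(\kappa_h)-n^{-1}\sum_iw_iu_i^2=M_n(\kappa_h)\{1+O_\prec(n^{-\delta/2})\}.$$
In the coordinates $1/h^j$, the set $H_n$ is compact and has diameter $O(n)$. On it, $\kappa_h$ is Lipschitz with a constant bounded by a power of $n$. By a net, the expansion and the bound $|T_i|\le1/2$ hold throughout $H_n$. In particular $CV$ is continuous on $H_n$ w.p.a.1, and both claims follow. ■

**Proof of Lemma 1.** (a) We use a sign-change argument of the kind in Karlin and Novikoff (1963). For $\gamma=1$ the conclusion follows from Epanechnikov (1969).

Write $K(t)=\varphi(t^2)^\gamma$. The function $\varphi$ is convex on $[0,\infty)$, being a product of nonnegative, nonincreasing convex functions. Let $\tilde K(t)=\ell(t^2)_+^\gamma$, with $\ell$ affine, be the rescaling of $k$ that has the same integral and variance as $K$. Since $\lambda\ne0$, we have $K\ne\tilde K$.

The set where $K<\tilde K$ is $\{t:t^2\in I\}$, with $I=\{\varphi<\ell\}$. By convexity $I$ is an interval, and it is bounded and has positive length. Let $\ell_1$ be the affine function that agrees with the convex function $\ell_+^\gamma$ at the endpoints of $I$. Then $\ell_+^\gamma-\ell_1$ is nonpositive on $I$ and nonnegative off $I$. Since $K-\tilde K$ is orthogonal to $1$ and $t^2$,
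$$\int\tilde K(K-\tilde K)=\int\{\tilde K(t)-\ell_1(t^2)\}\{K(t)-\tilde K(t)\}dt\ge0 .$$
It follows that $\int K^2-\int\tilde K^2\ge\|K-\tilde K\|^2>0$.

(b) For the unnormalized function $K$ in (2),
$$\log\Psi=\tfrac12\log\int t^2K+\log\int K^2-\tfrac52\log\int K,$$
and each integral is a polynomial in $e$. Beta integrals give
$$\frac{\int t^2k}{\int k}=\frac1{2\gamma+3},\qquad\frac{\int t^4k}{\int t^2k}=\frac3{2\gamma+5},\qquad\frac{\int t^2k^2}{\int k^2}=\frac1{4\gamma+3}.$$
The derivative is therefore $\frac\gamma2\{\frac5{2\gamma+3}-\frac3{2\gamma+5}-\frac4{4\gamma+3}\}$, which equals the stated expression.

(c) Let $K_e$ be the density proportional to (2), rescaled to have variance $1/5$. At $e=0$ it is $K_0$. Put $\eta_r=\partial K_e/\partial e_r$ at zero.

On $(-1,1)$, $\eta_r$ equals $\frac34(-1)^r(1-t^2)t^{2r}$ plus an even quadratic, and it vanishes outside $[-1,1]$. It is orthogonal to $1$ and $t^2$, because the integral and the variance are fixed. The leading coefficients of $P_4$ and $P_6$ are $35/8$ and $231/16$, which gives the claims about $\eta_1$ and $\eta_2$.

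The same orthogonality, applied to $K_e-K_0$, gives
$$\int K_e^2=\tfrac35+\|K_e-K_0\|^2+\tfrac32\int(t^2-1)_+K_e .$$
The last term is $O(|e|^3)$, and $\|K_e-K_0-\sum_re_r\eta_r\|=O(|e|^{3/2})$. This identifies the second order Taylor polynomial of the smooth function $\log\Psi$. ■

**Proof of Theorem 1.** Since $0\le e_r\le e_1^r$, Lemma 1 and compactness give $\Psi(e)-\Psi(0)\ge ce_1^2$ for all admissible $\lambda$.

Write (4) as $M_n(s,e)$. By Proposition 1, w.p.a.1
$$M_n(\kappa_0)\le M_n(\hat s,0)\le M_n(\hat s,\hat e)\le(1+n^{-\delta/3})M_n(\kappa_0).$$
The convexity and positive definite Hessian of $M_n(\cdot,0)$ first localize $\hat s$. The bound on $\Psi$ then localizes $\hat e$. We obtain, w.p.a.1,

$$|\hat\vartheta-\vartheta_0|\le n^{-\delta/7}. \tag{C.1}$$

This proves (a). It also shows that the constraints defining $H_n$ do not bind, and that Lemma A.2 applies at $\hat\vartheta$.

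We use the following first order condition. Along any smooth feasible curve starting at $\hat\vartheta$, some closed cell contains a sequence of points of the curve tending to $\hat\vartheta$. The derivative along the curve, computed in that cell, must be nonnegative.

Varying one $\lambda_{a,j}$ at fixed variances moves $e_a$ with velocity

$$(1,O(e_{a,1}),\dots,O(e_{a,1})). \tag{C.2}$$

For $\gamma\ge2$, Lemmas A.2 and A.3 show that the corresponding derivative of $CV/V_n$ converges to the positive constant in Lemma 1(b). Any positive $\hat\lambda_{a,j}$ could thus be reduced with a strict gain. This proves (b). ■

**Proof of Theorem 2.** We first compute $\partial_{a,1}L_n(\kappa_0)$. The variation changes the standardized $a$th factor by $\eta_1=\frac6{35}P_4$.

Since $P_4$ is orthogonal to $1$, $t^2$ and $K_0$, only two of the kernel moments in $L_n$ have a nonzero derivative. These are $\int(v^a)^4\kappa$ and $\int(v^a)^2\kappa^2$. Using $\int t^4P_4=16/315$ and $\int t^2K_0P_4=-4/105$, their derivatives are
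$$\frac6{35}\cdot\frac{16}{315}(h_a^*)^4\qquad\text{and}\qquad-\frac6{35}\cdot\frac{10}3\cdot\frac4{105}(h_a^*)^2\int\kappa_0^2 .$$
Substitution gives $\frac3{10V_n}\partial_{a,1}L_n(\kappa_0)=\frac6{35}\Delta_a$.

Put $\xi_{r,n}=\mathbb G_n(\phi_r)$ for $r=4,6$. Their joint limit is given by Lemma A.3. Write $\Lambda=\hat e_{a,1}$, which is the left side of (5), and
$$D_r=\frac3{10V_n}\partial_{a,r}CV(\hat\vartheta),$$
computed in any cell containing $\hat\vartheta$. By (C.1) and Lemmas 1(c), A.2 and A.3, every $D_r$ is $O_p(\Lambda+\varepsilon_n+\tau^2)$. Since $\|P_4\|^2=2/9$,

$$D_1=\frac6{35}\left\{\frac4{105}\Lambda+\Delta_a-\varepsilon_n\xi_{4,n}\right\}+o_p(\Lambda+\varepsilon_n+\tau^2). \tag{C.3}$$

By (C.2), the normalized derivative in any $\lambda_{a,j}$ has the same expansion. An increase of $\lambda_{a,j}$ is always feasible, and a decrease of some $\lambda_{a,j}$ is feasible when $\Lambda>0$. Put $\zeta_n=(\varepsilon_n\xi_{4,n}-\Delta_a)/(\varepsilon_n+\tau^2)$. The first order conditions become

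$$\zeta_n\le o_p(1)\ \text{ if }\Lambda=0,\qquad\frac4{105}\,\frac{\Lambda\,(1+o_p(1))}{\varepsilon_n+\tau^2}=\zeta_n+o_p(1)\ \text{ if }\Lambda>0. \tag{C.4}$$

These imply (5). In each case listed in the theorem, $\zeta_n$ has a limit distribution with no atom at zero. By (C.4), the events $\{N_a=1\}$ and $\{\zeta_n<0\}$ then differ by an event whose probability tends to zero. Comparing the orders $\tau^{d/2}$ and $\tau^2$ gives the four limits. ■

**Proof of Theorem 3.** Here $\tau^2=o(\varepsilon_n)$. Work on the event $\Lambda>0$, which agrees with $\{\xi_{4,n}>0\}$ up to vanishing probability. On this event $D_1=o_p(\varepsilon_n)$ by (C.3) and (C.4), and every $D_r$ is $O_p(\varepsilon_n)$.

The leading terms of $D_r$ are linear in $\eta_r$. By Lemma 1(c), $\eta_2$ is $-\frac4{77}P_6$ plus a multiple of $\eta_1$, and $P_6$ is orthogonal to $\eta_1$. Therefore
$$D_2=\tfrac4{77}\,\varepsilon_n\xi_{6,n}+o_p(\varepsilon_n).$$

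We now vary two coordinates at a time, as in Hoeffding (1956). Take distinct $i,j\ge2$, and vary the product $\lambda_{a,i}\lambda_{a,j}$ while holding the sum, the other $\lambda$'s and the variances fixed. The vector $e_a$ is affine in this product, with velocity $(0,1,O(\Lambda),\dots,O(\Lambda))$. The normalized derivative of $CV$ in the product is thus
$$\tfrac4{77}\,\varepsilon_n\{\xi_{6,n}+o_p(1)\},$$
which has the sign of $\xi_{6,n}$ w.p.a.1. There are two cases.

- If $\xi_{6,n}>0$, lowering the product lowers $CV$. This is feasible whenever both coordinates are positive. So exactly one $\hat\lambda_{a,j}$ is positive, and $N_a=2$.
- If $\xi_{6,n}<0$, raising the product lowers $CV$. This is feasible whenever the coordinates differ. So all the $\hat\lambda_{a,j}$ are equal and positive.

The stated limits are the corresponding orthant probabilities of $N(0,\Sigma)$.

It remains to evaluate $\Sigma$. The convolutions are even, vanish for $|x|>2$, and on $[0,2]$ equal

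$$K_0*K_0=\tfrac3{160}(32-40x^2+20x^3-x^5),$$
$$K_0*P_4=\tfrac1{32}(24x^2-72x^3+70x^4-24x^5+x^7),$$
$$K_0*P_6=\tfrac1{256}(192x^2-1280x^3+3024x^4-3360x^5+1848x^6-432x^7+11x^9).$$

Integration gives

$$\Sigma_{rr'}=\left(\tfrac35\right)^{d-1}\langle P_r,P_{r'}\rangle-2\left(\tfrac{1269}{2560}\right)^{d-1}\langle P_r,K_0*P_{r'}\rangle+\left(\tfrac{167}{385}\right)^{d-1}\langle K_0*P_r,K_0*P_{r'}\rangle,$$

with the following values.

| $(r,r')$ | $\langle P_r,P_{r'}\rangle$ | $\langle P_r,K_0*P_{r'}\rangle$ | $\langle K_0*P_r,K_0*P_{r'}\rangle$ |
|---|---|---|---|
| (4,4) | 2/9 | −35/9216 | 58/45045 |
| (4,6) | 0 | 37/10240 | −71/255255 |
| (6,6) | 2/13 | −499/425984 | 818/4849845 |

The correlations for $d=1,2,3$ are approximately $-0.0395$, $-0.0326$ and $-0.0270$. These give the stated values of $p_d$. ■

**Proof of Theorem 4.** Choose coordinates so that $b_1,\dots,b_d$ is the standard basis and $b=b_{d+1}$ has $b^1b^2\ne0$. Set $h^j=\infty$ for $j>d+1$, and write $\lambda=(h^{d+1})^{-2}$.

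The matrix $\mu(\kappa_h)$ is a smooth function of $(h^1,\dots,h^d,\lambda)$ near $(1,\dots,1,0)$. At that point its first $d$ partial derivatives span the diagonal matrices. The derivative in $\lambda$ has $(1,2)$ entry $-2\gamma b^1b^2/(2\gamma+3)^2\ne0$. The attainable matrices $\mu(\kappa_h)$ therefore include a manifold of dimension $d+1$.

If $h\in H_n$ keeps exactly $d$ regressors, with index set $J$, then their loadings form a basis, and $\mu(\kappa_h)$ lies in the $d$-dimensional space
$$\mathcal S_J=\{\Omega:b_i^T\Omega b_j=0\text{ for distinct }i,j\in J\}.$$
There are finitely many such spaces. So some $\bar h$ has $\mu(\kappa_{\bar h})$ outside all of them.

Change coordinates again so that $\mu(\kappa_{\bar h})=I$, and take
$$m(z)=\epsilon|z|^2+\sum_{a<a'}\exp(z^a)\cos z^{a'},\qquad\epsilon>0 .$$
Then
$$\operatorname{tr}(\Omega B)=\epsilon\operatorname{tr}\Omega+\sum_{a<a'}\exp(z^a)\left\{\tfrac12(\Omega_{aa}-\Omega_{a'a'})\cos z^{a'}-\Omega_{aa'}\sin z^{a'}\right\}.$$
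The functions $1$, $\exp(z^a)\cos z^{a'}$ and $\exp(z^a)\sin z^{a'}$ are linearly independent on any open set. Hence $\mathcal B(\Omega)$ is bounded above and below by positive multiples of
$$\epsilon^2(\operatorname{tr}\Omega)^2+\min_{x\in R}|\Omega-xI|^2,$$
with constants that do not depend on $\epsilon$. In particular Assumption 2 holds.

Since $I\notin\mathcal S_J$, we have $\mathcal B(\Omega)\ge c|\Omega|^2$ on each $\mathcal S_J$. Also $\int\kappa^2\ge c|\mu(\kappa)|^{-d/2}$ for every density $\kappa$, by the Chebyshev and Cauchy-Schwarz inequalities. Every $h$ that keeps $d$ regressors therefore has $M_n(\kappa_h)\ge c'\tau^4$, with $c'>0$ independent of $\epsilon$.

On the other hand, for fixed $x>0$ the vector $h=x\tau\bar h$ belongs to $H_n$ for large $n$, and
$$M_n(\kappa_h)\le C'(\epsilon^2x^4+x^{-d})\tau^4 .$$
Take $x$ large and then $\epsilon$ small, and apply Proposition 1. ■

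## References

[1] Chernoff, H. (1954) "On the distribution of the likelihood ratio," *Annals of Mathematical Statistics*, **25**, 573-578.

[2] Epanechnikov, V.A. (1969) "Non-parametric estimation of a multivariate probability density," *Theory of Probability and Its Applications*, **14**, 153-158.

[3] Erdős, L., A. Knowles and H.-T. Yau (2013) "Averaging fluctuations in resolvents of random band matrices," *Annales Henri Poincaré*, **14**, 1837-1926.

[4] Hall, P. (1984) "Central limit theorem for integrated square error of multivariate nonparametric density estimators," *Journal of Multivariate Analysis*, **14**, 1-16.

[5] Hall, P. and C.C. Heyde (1980) *Martingale Limit Theory and Its Application*, Academic Press.

[6] Hall, P., Q. Li and J.S. Racine (2007) "Nonparametric estimation of regression functions in the presence of irrelevant regressors," *Review of Economics and Statistics*, **89**, 784-789.

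[7] Härdle, W., P. Hall and J.S. Marron (1988) "How far are automatically chosen regression smoothing parameters from their optimum?" *Journal of the American Statistical Association*, **83**, 86-95.

[8] Härdle, W. and J.S. Marron (1985) "Optimal bandwidth selection in nonparametric regression function estimation," *Annals of Statistics*, **13**, 1465-1481.

[9] Hoeffding, W. (1956) "On the distribution of the number of successes in independent trials," *Annals of Mathematical Statistics*, **27**, 713-721.

[10] Kankanala, S., M. Schafgans and V. Zinde-Walsh (2023) "Kernel estimation in regression on vector and function spaces," working paper, October 2.

[11] Karlin, S. and A. Novikoff (1963) "Generalized convex inequalities," *Pacific Journal of Mathematics*, **13**, 1251-1279.

[12] Ouyang, D., Q. Li and J.S. Racine (2009) "Nonparametric estimation of regression functions with discrete regressors," *Econometric Theory*, **25**, 1-42.

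[13] Racine, J. and Q. Li (2004) "Nonparametric estimation of regression functions with both categorical and continuous data," *Journal of Econometrics*, **119**, 99-130.

[14] Schafgans, M. and V. Zinde-Walsh (2026) "Multivariate kernel regression in vector and product metric spaces," arXiv:2601.03750.

[15] Wand, M.P. and M.C. Jones (1993) "Comparison of smoothing parameterizations in bivariate kernel density estimation," *Journal of the American Statistical Association*, **88**, 520-528.

[16] Whittle, P. (1960) "Bounds for the moments of linear and quadratic forms in independent variables," *Theory of Probability and Its Applications*, **5**, 302-305.
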